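\documentclass[a4paper, 10pt, conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath,amssymb,amsfonts,enumitem,dsfont,theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\real}[1]{\mathrm{Re}[#1]}
\newcommand{\imag}[1]{\mathrm{Im}[#1]}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf On Kron reductions and pseudoinverses of unweighted balanced digraphs: quantized circulation and bounded asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

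\begin{document}
\maketitle

\begin{abstract}
Every undirected graph with positive rational weights is the Kron reduction of an unweighted graph. We show that this fails for weight balanced digraphs, because their circulation stays quantized however many nodes are eliminated. For three boundary nodes we determine exactly which Laplacians are Kron reductions of unweighted balanced digraphs. For any number of boundary nodes we find fluxes that must be integers, up to an error independent of the size of the network, and prove that they are the only obstruction when the nonzero reduced weights are rational and large enough. We also show that the skew-symmetric part of the Laplacian pseudoinverse of a strongly connected unweighted balanced digraph is an average over its Euler tours. Hence $|L^\dagger_{ij}-L^\dagger_{ji}|<1$, and symmetrizing $L^\dagger$ moves its spectrum by no more than it does for the directed cycle on the same nodes. Normality is not assumed.
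\end{abstract}

\section{INTRODUCTION}

What a network looks like from a few of its nodes is described by two matrices derived from its Laplacian $L$. The Kron reduction maps boundary potentials to currents \cite{DorflerBullo}. The pseudoinverse $L^\dagger$ maps currents to potentials, and yields effective resistances and hitting times \cite{DoyleSteiner}. A basic problem is to say which matrices arise in this way from a given class of networks, as was done for circular planar resistor networks in \cite{CIM}.

For digraphs, the available results are mostly closure properties. Fontan and Altafini \cite{FA21,FA23} showed that weight balanced signed Laplacians with $-L$ eventually exponentially positive are closed under pseudoinversion. They defined an effective resistance from the symmetric part of $L^\dagger$, and asked whether the normality assumption that they use for symmetrization can be relaxed. Sugiyama and Sato \cite{SugiyamaSato} proved that Kron reduction preserves nonnegativity and weight balance, and Kajiura and Sato \cite{KajiuraSato} developed the geometry of the symmetrized pseudoinverse. These results are all invariant under a rescaling of the weights, so they do not tell unweighted digraphs from weighted ones.

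In the undirected case there is nothing to tell apart, since unit edges in series and in parallel simulate any positive rational weight. The directed case is different. Let
\[
M_0=\begin{bmatrix}3&-2&-1\\-1&3&-2\\-2&-1&3\end{bmatrix}.
\]
Attach a pendant node by an undirected edge to each node of a directed triangle, and eliminate the triangle. The result is $M_0/7$. On the other hand, we will see that $M_0/8$ is not the Kron reduction of any unweighted balanced digraph, nor a limit of such reductions.

This paper identifies the law behind the example, and its consequences for $L^\dagger$. All results concern nonnegative weight balanced digraphs that are unweighted or, more generally, have integer net flow between any two nodes.

Theorem~\ref{thm:three} solves the realization problem for three boundary nodes. The net circulation around the reduced triangle can be fractional only if the backward edges are heavy enough, and we find the exact threshold. Theorem~\ref{thm:general} treats $k$ boundary nodes. It gives a family of quantized fluxes with an error bound, and shows that they decide realizability when each nonzero reduced weight is at least the number of reduced edges.

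Theorem~\ref{thm:euler} expresses the part of $L^\dagger$ that symmetrization discards as an average over Euler tours, for strongly connected digraphs. It follows that, among these digraphs, the directed cycle has the least symmetric pseudoinverse. We also obtain the exact limiting region of the Laplacian eigenvalues of order $1/n$ of such digraphs with at most $n$ nodes.

The proofs rest on one observation: splitting off a pair of edges changes the Kron reduction by a matrix of rank at most one, and by zero on average. The splitting recursion goes back to the BEST theorem on Euler tours \cite{TutteSmith,BEST}. We combine it with rank-one convexity, a tool from the theory of microstructure \cite{Muller}, borrowing one device from \v{S}ver\'ak \cite{Sverak} and one from Burkholder \cite{Burkholder}. The closest earlier results that we know come from physics: the bounds and the semicircle law for two-dimensional Hall composites \cite{Milton,DykhneRuzin}, and the quantized Hall resistance of planar puddle networks \cite{ShimshoniAuerbach}. They rely on planarity, which is not assumed here.

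\section{PRELIMINARIES}

\subsection{Linear algebraic preliminaries}
For a real square matrix $B$ let $B_s=(B+B^T)/2$ and $B_a=(B-B^T)/2$. We write $B^\dagger_s$ and $B^\dagger_a$ for the corresponding parts of the Moore-Penrose pseudoinverse $B^\dagger$. The submatrix with rows $\alpha$ and columns $\beta$ is $B[\alpha,\beta]$, and $B[\alpha]=B[\alpha,\alpha]$. The $e_i$ are the standard basis vectors, $J$ is the orthogonal projector onto the span of $\1$, and $\Pi=I-J$.

We use two known inequalities. For $1<p\le2$ and real vectors $y,h$, it is shown in \cite{BCL} that
\begin{equation}\label{eq:BCL}
\frac{\norm{y+h}_p^2+\norm{y-h}_p^2}{2}\ge\norm{y}_p^2+(p-1)\norm{h}_p^2 .
\end{equation}
The Hoffman-Wielandt inequality \cite{HornJohnson} says that the ordered spectra of two Hermitian matrices $B,B'$ are at Euclidean distance at most $\norm{B-B'}_F$.

\subsection{Weight balanced digraphs}
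Let $a_{ij}\ge0$ be the weight of the edge from $i$ to $j$ in a digraph $\G$ with $n$ nodes. Its Laplacian is
\[
L=\sum_{i,j}a_{ij}\,e_i(e_i-e_j)^T ,
\]
to which loops do not contribute. The digraph is \emph{(weight) balanced} if $L^T\1=0$. In that case each connected component is strongly connected. The Laplacians of balanced digraphs on $n$ nodes form a closed convex cone $\LL_n$. A matrix $L\in\LL_n$ is irreducible if and only if it has corank $1$, and then \cite[Lemma 4]{FA21}
\begin{equation}\label{eq:pinv}
LL^\dagger=L^\dagger L=\Pi,\qquad (L+J)^{-1}=L^\dagger+J .
\end{equation}

A digraph is \emph{unweighted} if it has no loops and all $a_{ij}\in\{0,1\}$. It is \emph{integral} if all $a_{ij}-a_{ji}\in\Z$. Thus an integral digraph is a superposition of directed unit edges and of undirected edges of arbitrary positive weight. A \emph{multigraph} consists of directed unit edges, with parallel edges and loops allowed.

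For a cyclic order $\sigma$ of $n\ge 2$ nodes, let $C_\sigma$ be the Laplacian of the corresponding unweighted directed cycle. Let $\delta_\sigma(i,j)\in\{0,\dots,n-1\}$ be the number of steps from $i$ to $j$. Direct multiplication gives
\begin{equation}\label{eq:cycle}
[C_\sigma^\dagger]_{ij}=\frac{n-1}{2n}-\frac{\delta_\sigma(i,j)}{n}.
\end{equation}
This matrix is normal, and its nonzero eigenvalues are $\frac12+\frac{\mathrm i}{2}\cot\frac{\pi j}{n}$, $j=1,\dots,n-1$.

\subsection{Kron reduction}
Partition the nodes of a balanced digraph into $k\ge2$ boundary nodes $\alpha$ and a possibly empty set $\beta$ of interior nodes. Call the digraph \emph{anchored} if every component meets $\alpha$. In this case $\det L[\beta]>0$, and the \emph{Kron reduction}
\[
M=L[\alpha]-L[\alpha,\beta]L[\beta]^{-1}L[\beta,\alpha]
\]
belongs to $\LL_k$ \cite{SugiyamaSato}. Kron reductions are always taken of anchored digraphs. The numbers $w_{xy}=-M_{xy}$, $x\ne y$, are the \emph{weights} of $M$. Interior nodes can be eliminated in stages, and Schur complements add when digraphs that share only boundary nodes are superposed.

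\begin{definition}
A matrix $M\in\LL_k$ is \emph{realizable} if it is the Kron reduction of an integral balanced digraph.
\end{definition}

\begin{lemma}\label{lem:simulate}
The Kron reduction of an integral balanced digraph with rational weights is also the Kron reduction of an unweighted balanced digraph. Every realizable matrix is a limit of such reductions.
\end{lemma}
\begin{proof}
Replace each directed unit edge by a directed path of two edges. Replace each undirected edge of weight $p/q$ by $2p$ internally disjoint undirected paths of $2q$ unit edges. Eliminating the new nodes restores the original Laplacian. For the second claim, approximate the weights of the undirected edges by positive rationals.
\end{proof}

\begin{lemma}\label{lem:pendant}
Let $L\in\LL_n$ be irreducible and $R=\mathrm{diag}(r_1,\dots,r_n)$ with $r_i\ge0$. Join each node $i$ to a new node $i'$ by an undirected edge of weight $1/r_i$, taking $i'=i$ if $r_i=0$. The Kron reduction $N$ onto the nodes $i'$ is irreducible, and $N^\dagger=L^\dagger+\Pi R\Pi$.
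\end{lemma}
\begin{proof}
For $y\perp\1$, give the nodes $i$ the potentials $L^\dagger y$ and the nodes $i'$ the potentials $(L^\dagger+R)y$. The enlarged Laplacian maps this vector to $y$ on the boundary and to $0$ in the interior. Hence $N(L^\dagger+R)y=y$, so $N$ has corank $1$. Now multiply by $N^\dagger$ and use \eqref{eq:pinv}.
\end{proof}

\section{KRON REDUCTION OF UNWEIGHTED BALANCED DIGRAPHS}
In this section we study which matrices are realizable. For $k=2$ all of them are, since the matrices in $\LL_2$ are symmetric.

\subsection{Three boundary nodes case}
Let $C$ be the Laplacian of the directed triangle $1\to2\to3\to1$. Let $U(c)$ be that of the undirected triangle whose edge opposite to node $i$ has weight $c_i$. By weight balance, every $M\in\LL_3$ can be written as
\begin{equation}\label{eq:tc}
M=tC+U(c),
\end{equation}
where $t=w_{12}-w_{21}$ is the circulation and $c=(w_{32},w_{13},w_{21})\ge0$ collects the backward weights. Exchanging two nodes if necessary, we may assume $t\ge0$.

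\begin{theorem}\label{thm:three}
Let $M=tC+U(c)\in\LL_3$ with $t\ge0$, and let $s=t-\lfloor t\rfloor$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $M$ is realizable;
\item $M$ is a limit of Kron reductions of unweighted balanced digraphs;
\item the fractional part $s$ satisfies
\begin{equation}\label{eq:law}
s(1-s)\le s(c_1+c_2+c_3)+c_1c_2+c_2c_3+c_3c_1 .
\end{equation}
\end{enumerate}
When they hold, at most three interior nodes are needed in (i). If $M$ is rational, they are also equivalent to
\begin{enumerate}[resume,label=(\roman*)]
\item $M$ is the Kron reduction of an unweighted balanced digraph.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:seven}
The matrix $tC$ is realizable only for integer $t$. For the matrix $M_0$ of the Introduction and $0<\gamma<1$, the multiple $\gamma M_0$ has $s=c_i=\gamma$, and \eqref{eq:law} reads $\gamma\ge1/7$.
\end{example}

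Before proving Theorem~\ref{thm:three} we establish two facts valid for every $k$. For a balanced multigraph $\G$ and $X\in\R^{k\times k}$, indexed by $\alpha$, let
\[
p_\G(X)=\det(L+X\oplus0).
\]
If $\G$ is anchored, then $p_\G(X)=\det L[\beta]\,\det(M+X)$. Otherwise $p_\G\equiv0$, because the indicator vector of a component that misses $\alpha$ lies in the kernel.

\begin{lemma}\label{lem:split}
Let $v$ be an interior node of a balanced multigraph $\G$. Suppose that $v$ has no loop, has $d\ge2$ edges entering from $x_1,\dots,x_d$, and has edges leaving to $u_1,\dots,u_d$. Form $\G_j$ by replacing the edges $x_1\to v$ and $v\to u_j$ with one edge $x_1\to u_j$. Then
\begin{equation}\label{eq:split}
\sum_{j=1}^d p_{\G_j}=(d-1)\,p_\G .
\end{equation}
If $\G$ and $\G_j$ are anchored, their Kron reductions $M$ and $M_j$ satisfy $\mathrm{rank}(M_j-M)\le1$.
\end{lemma}
\begin{proof}
Let $L'$ be $L$ without row and column $v$, and put $\bar x=\frac1{d-1}\sum_{i\ge2}e_{x_i}$ and $\bar u=\frac1d\sum_ie_{u_i}$. Eliminating only $v$ from $\G$ and from $\G_j$, with pivots $d$ and $d-1$, gives
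\begin{align*}
N&=L'-(e_{x_1}+(d-1)\bar x)\bar u^T,\\
N_j&=L'-e_{x_1}e_{u_j}^T-\bar x(d\bar u-e_{u_j})^T .
\end{align*}
Therefore $N_j=N+ab_j^T$, where $a=e_{x_1}-\bar x$ and $b_j=\bar u-e_{u_j}$. The map $b\mapsto\det(N+X\oplus0+ab^T)$ is affine, and $\sum_jb_j=0$. Hence
\[
\sum_j\det(N_j+X\oplus0)=d\det(N+X\oplus0)=p_\G(X).
\]
Multiplying by $d-1$ gives \eqref{eq:split}.

Every $y\in\R^k$ has a unique extension $\hat y$, linear in $y$, with $N\hat y=(My,0)$. If $b_j^T\hat y=0$, then $N_j\hat y=(My,0)$, and so $M_jy=My$. Thus $M_j-M$ vanishes on a subspace of codimension at most $1$.
\end{proof}

Call $\Psi:\R^{k\times k}\to\R$ \emph{rank-one concave} if $\tau\mapsto\Psi(N+\tau ab^T)$ is concave for all $N$ and all $a,b\perp\1$.

\begin{proposition}\label{prop:path}
Let $M$ be the Kron reduction of a balanced multigraph, and let $\Psi$ be differentiable and rank-one concave. Then there is a polygonal path in $\LL_k$, from $M$ to an integer matrix, along which $\Psi$ is nonincreasing.
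\end{proposition}
\begin{proof}
We use induction on the number of edges. If $\beta=\emptyset$, then $M$ is an integer matrix. Otherwise take $v\in\beta$, which is not isolated. If $v$ has a loop, delete the loop. If $v$ has no loop and has degree $1$, replace the path $x\to v\to u$ by an edge $x\to u$ and delete $v$. Both operations remove an edge and leave $M$ unchanged.

In the remaining case Lemma~\ref{lem:split} applies. It gives
\[
\det(M+X)=\sum_j\pi_j\det(M_j+X)
\]
with all $\pi_j>0$, where $j$ runs over the anchored $\G_j$. Taking $X=(\varepsilon Y)^{-1}$ with $Y$ invertible, we get $\det(I+\varepsilon YM)=\sum_j\pi_j\det(I+\varepsilon YM_j)$. The terms of order $0$ and $1$ in $\varepsilon$ show that
\[
\sum_j\pi_j=1,\qquad\sum_j\pi_j(M_j-M)=0 .
\]
So for some $j$ the derivative of $\Psi$ at $M$ in the direction $M_j-M$ is nonpositive. This direction has rank at most one and has zero row and column sums. By concavity, $\Psi$ is nonincreasing on the segment from $M$ to $M_j$, which lies in $\LL_k$. Since $\G_j$ has fewer edges, the path can be continued from $M_j$.
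\end{proof}

We can now prove Theorem~\ref{thm:three}. As in \cite{Sverak}, the idea is to use a determinant only on one connected piece of the set where it is negative.

\begin{proof}
For all real $t$ and $c$, expansion gives
\begin{equation}\label{eq:det}
\det\bigl((tC+U(c))[\{1,2\}]\bigr)=t^2+t\sum_ic_i+\sum_{i<j}c_ic_j .
\end{equation}
Put $\nu=\lfloor t\rfloor$ and
\[
F(s,c)=s^2-s+s\sum_ic_i+\sum_{i<j}c_ic_j ,
\]
so that \eqref{eq:law} means $F(s,c)\ge0$.

(i)$\Longrightarrow$(ii) is Lemma~\ref{lem:simulate}.

(ii)$\Longrightarrow$(iii). Suppose $F(s,c)<0$. Then $0<s<1$, and both properties persist near $M$ in $\LL_3$. We may therefore assume that $M$ itself is the Kron reduction of an unweighted balanced digraph. The function
\[
\Psi(N)=\det\bigl((N-\nu C)[\{1,2\}]\bigr)-(N_{21}-N_{12}-\nu)
\]
is affine along rank-one lines. If $N=t'C+U(c')\in\LL_3$, then $c'\ge0$, and $\Psi(N)=F(t'-\nu,c')$ by \eqref{eq:det}.

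Along the path of Proposition~\ref{prop:path} we have $\Psi<0$. But $F(0,c')\ge0$ and $F(1,c')\ge0$ whenever $c'\ge0$. By continuity, $t'$ stays in the open interval $(\nu,\nu+1)$. This is impossible, since the path ends at an integer matrix.

(iii)$\Longrightarrow$(i). If $s=0$, then $M$ is itself the Laplacian of an integral digraph. Let $s>0$, so that $F(s,0)<0\le F(s,c)$. Raise the three coordinates from $0$ to $c_1,c_2,c_3$, one at a time, until $F$ vanishes. This gives $c'$ with $0\le c'\le c$ and $F(s,c')=0$.

Put $M'=sC+U(c')$ and $r_i=c_i'/s$. By \eqref{eq:det}, $M'[\{1,2\}]$ has determinant $s$, and hence
\begin{equation}\label{eq:inv}
M'[\{1,2\}]^{-1}=
\begin{bmatrix}1&1\\0&1\end{bmatrix}+
\begin{bmatrix}r_1+r_3&r_3\\r_3&r_2+r_3\end{bmatrix}.
\end{equation}
Let $B=[\,e_1-e_3,\ e_2-e_3\,]$. Every irreducible $N\in\LL_3$ satisfies $N=BN[\{1,2\}]B^T$, and so $N[\{1,2\}]^{-1}=B^TN^\dagger B$ by \eqref{eq:pinv}. The right side of \eqref{eq:inv} is therefore $B^T(C^\dagger+\Pi R\Pi)B$. It follows that $M'$ is the Kron reduction produced by Lemma~\ref{lem:pendant} from $L=C$. Superposing $\nu C+U(c-c')$ on the boundary nodes realizes $M$ with at most three interior nodes.

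Finally, $F$ is affine in each $c_i$, so $c'$ is rational when $M$ is. Then Lemma~\ref{lem:simulate} gives (iv). Clearly (iv) implies (i).
\end{proof}

\begin{remark}
Neither balance nor nonnegativity can be dropped. Without balance, an edge $x\to y$ of weight $1/q$ is simulated by an edge from $x$ to a new node that has one edge to $y$ and $q-1$ directed paths back to $x$.

For signed weights, take the six-node digraph of the Introduction and join its pendant nodes by undirected edges of weight $-1/7$. The net flows are still integers, and
\[
L=\begin{bmatrix}I-\frac37\Pi&-I\\-I&I+C\end{bmatrix}
\]
has Kron reduction $C/7$, which violates \eqref{eq:law}. Since $C_s=\frac32\Pi$ and $\frac47\cdot\frac52>1$, the matrix $L_s$ is positive semidefinite of corank $1$. Hence $-L$ is eventually exponentially positive \cite[Remark 2 and Thm 2]{FA21}. Quantization is thus a property of ordinary Laplacians that this larger class does not inherit.
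\end{remark}

\subsection{General case}
With more boundary nodes, the quantized quantities depend on which edges are present in the reduced digraph.

\begin{definition}
A \emph{pattern} is a set $D\subseteq\alpha\times\alpha$ containing all pairs $(x,x)$. A \emph{cocycle} of $D$ is an integer matrix $\Theta=[\theta_{xy}]$ that vanishes on the diagonal and outside $D$, and satisfies
\begin{equation}\label{eq:cocycle}
\theta_{xu}-\theta_{xv}-\theta_{yu}+\theta_{yv}=0
\end{equation}
whenever $\{x,y\}\times\{u,v\}\subseteq D$. The \emph{flux} and the \emph{leakage} of $M$ are the linear functions
\[
\Phi_\Theta(M)=\sum_{x\ne y}\theta_{xy}w_{xy},\qquad
\ell_D(M)=\sum_{(x,y)\notin D}w_{xy}.
\]
\end{definition}

The formula $\eta(u,v)=\theta_{xv}-\theta_{xu}$ identifies these matrices with the integer $1$-cocycles of the Dowker complex of the relation $D$ \cite{Dowker}. This explains the name but is not used below. We write $|\Theta|=\max|\theta_{xy}|$.

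\begin{theorem}\label{thm:general}
Let $M\in\LL_k$, $k\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $M$ is realizable, or a limit of realizable matrices. Then, for every pattern $D$ and every cocycle $\Theta$ of $D$,
\begin{equation}\label{eq:robust}
\dist(\Phi_\Theta(M),\Z)\le100\sqrt{\ln k}\;|\Theta|\;\ell_D(M).
\end{equation}
\item Suppose that $M$ has $m$ nonzero weights, each at least $m$. Let $D$ consist of the diagonal and the pairs with nonzero weight. Then $M$ is realizable if and only if $\Phi_\Theta(M)\in\Z$ for every cocycle $\Theta$ of $D$. If $M$ is also rational, this holds if and only if $M$ is the Kron reduction of an unweighted balanced digraph.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:simulate} and continuity, we may assume that $M$ is the Kron reduction of an unweighted balanced digraph. Drop the subscripts of $\Phi$ and $\ell$, and let $f(N)$ be the vector $(-N_{xy})_{(x,y)\notin D}$.

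We first bound the flux of $\Delta=ab^T\ne0$ with $a,b\perp\1$. For every pair $(y,v)$,
\[
-\Phi(\Delta)=\sum_{x,u}a_xb_u(\theta_{xu}-\theta_{xv}-\theta_{yu}+\theta_{yv}).
\]
The bracket vanishes unless one of its four pairs lies outside $D$, and then its modulus is at most $3|\Theta|$. Average over $(y,v)$ with weights $|a_yb_v|/(\norm a_1\norm b_1)$. Each of the four pairs contributes at most $3|\Theta|\norm{f(\Delta)}_1$, so
\[
|\Phi(\Delta)|\le12|\Theta|\,\norm{f(\Delta)}_1 .
\]
Let $p=1+1/(2\ln k)\in(1,2]$. A vector $h$ with at most $k^2$ entries satisfies $\norm h_1\le k^{2(p-1)}\norm h_p=\mathrm e\norm h_p$. With $K=12\mathrm e|\Theta|\sqrt{2\ln k}$ we obtain
\begin{equation}\label{eq:subord}
\Phi(\Delta)^2\le K^2(p-1)\norm{f(\Delta)}_p^2 .
\end{equation}

Let $\delta=\dist(\Phi(M),\Z)$. Following the form of Burkholder's weak-type function \cite{Burkholder}, define
\[
\Psi(N)=(\Phi(N)-\Phi(M))^2-K^2\norm{f(N)}_p^2+2K\delta\,\ell(N).
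\]
It is differentiable. By \eqref{eq:BCL} and \eqref{eq:subord}, $\Psi(N+\Delta)+\Psi(N-\Delta)\le2\Psi(N)$, so it is rank-one concave.

Suppose that $2K\ell(M)<\delta$. Then $\Psi(M)<\delta^2$, and so $\Psi<\delta^2$ along the path of Proposition~\ref{prop:path}. On $\LL_k$ we have $\norm{f(N)}_p\le\ell(N)$. Hence every $N$ on the path satisfies
\[
|\Phi(N)-\Phi(M)|<|\delta-K\ell(N)| .
\]
In particular $\delta-K\ell(N)$ never vanishes. It is positive at $M$, so it remains in $(0,\delta]$. At the end of the path $\Phi(N)$ is then an integer at distance less than $\delta$ from $\Phi(M)$, a contradiction. Thus $\delta\le2K\ell(M)$, and $24\sqrt2\,\mathrm e<100$.

(ii) Necessity follows from (i), since $\ell_D(M)=0$.

For sufficiency, let $\mathcal C$ be the space of matrices supported in $D$ with zero row and column sums. Through the weights, regard it as a subspace of $\R^m$. Let $\mathcal B\subseteq\mathcal C$ be spanned by the matrices
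\[
Q=(e_x-e_y)(e_u-e_v)^T,\qquad\{x,y\}\times\{u,v\}\subseteq D .
\]
Both subspaces are rational. Hence $\Z^m$ has a basis whose first $\dim\mathcal B$ vectors span $\mathcal B$ and whose first $\dim\mathcal C$ vectors span $\mathcal C$. Each coordinate in this basis beyond the first $\dim\mathcal B$ is an integer linear form vanishing on $\mathcal B$, that is, the flux of a cocycle. These coordinates of $M$ are integers by assumption.

So $M$ is an integer matrix in $\mathcal C$ plus an element of $\mathcal B$. Choose a basis of $\mathcal B$ among the matrices $Q$ and separate the integer parts of the coefficients:
\[
M=Z+\sum_{r=1}^{b}\lambda_rQ_r,\qquad b\le m,\quad0\le\lambda_r<1,
\]
with $Z\in\mathcal C$ an integer matrix.

For $Q$ as above, let $E=e_x(e_x-e_u)^T+e_y(e_y-e_v)^T$. Take two new nodes $z,z'$, unit edges $x\to z\to u$ and $y\to z'\to v$, and an undirected edge of weight $g\ge0$ between $z$ and $z'$. Eliminating $z$ and $z'$ gives $E+\lambda Q$ with $\lambda=g/(1+2g)$, which covers $0\le\lambda<1/2$. Identifying $z$ with $z'$ gives $\lambda=1/2$, and exchanging $u$ with $v$ gives $\lambda>1/2$. Build such a gadget for each $r$, and put
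\[
Z'=M-\sum_r(E_r+\lambda_rQ_r)=Z-\sum_rE_r .
\]
This is an integer matrix with zero row sums, supported in $D$. Each gadget contributes at most $1$ to each weight, so the weights of $Z'$ on $D$ are at least $m-b\ge0$. Thus $Z'$ is the Laplacian of a multigraph on $\alpha$.

Superpose this multigraph and the gadgets. The resulting digraph is integral, anchored, and balanced at its interior nodes. At a boundary node its imbalance is that of $Z'+\sum_rE_r=Z$, which is zero. Its Kron reduction is $M$. If $M$ is rational, so are all the weights used, and Lemma~\ref{lem:simulate} applies.
\end{proof}

\begin{example}
Suppose that any two distinct rows of $D$ share at most one column. Then \eqref{eq:cocycle} imposes nothing, and each single weight on $D$ is a flux. A matrix in $\LL_k$ supported in $D$ is therefore realizable if and only if all its weights are integers. This applies to directed cycles of length at least $3$. It also applies to the torus $\Z_p\times\Z_q$, $p,q\ge3$, with edges directed to the right and upwards.
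\end{example}

\begin{example}
Let $D$ have the edges $x\to x+1$ and $x\to x+2$ on $\Z_k$, $k\ge5$. Then \eqref{eq:cocycle} reads $\theta_{x,x+2}=\theta_{x,x+1}+\theta_{x+1,x+2}$. The fluxes are the integer multiples of $w_{x-1,x+1}+w_{x,x+1}+w_{x,x+2}$, which by balance does not depend on $x$. If all $2k$ weights are at least $2k$, then $M$ is realizable exactly when this one number is an integer.
\end{example}

\section{PSEUDOINVERSE OF UNWEIGHTED BALANCED DIGRAPHS}
We now turn to the part of the pseudoinverse that is lost in symmetrization. An Euler tour is a closed walk, without a distinguished starting point, that uses every edge exactly once. Since $\beta$ may be empty, the next theorem covers the case $M=L$.

\begin{theorem}\label{thm:euler}
Let $M$ be the Kron reduction of a strongly connected unweighted balanced digraph $\G$. Choose an Euler tour of $\G$ uniformly at random. For each boundary node, independently mark one of its visits uniformly at random, and let $\sigma$ be the cyclic order of the marks. Then
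\begin{equation}\label{eq:euler}
M^\dagger_a=\E\bigl[(C_\sigma^\dagger)_a\bigr].
\end{equation}
More generally, for every irreducible realizable $M$, the matrix $M^\dagger_a$ lies in the convex hull of the matrices $(C_\sigma^\dagger)_a$.
\end{theorem}

The proof uses a boundary version of the BEST theorem. A \emph{routing} of a balanced multigraph pairs, at each interior node, the entering edges with the leaving edges, in such a way that no closed trail inside $\beta$ is formed. A routing $\tau$ partitions the edges into trails between boundary nodes. Let $Z_\tau$ be the Laplacian of the multigraph on $\alpha$ that has one edge for each trail.

\begin{lemma}\label{lem:best}
If each interior node $v$ of a balanced multigraph $\G$ has out-degree $d_v\ge1$, counting loops, then
\[
\sum_\tau\det(Z_\tau+X)=p_\G(X)\prod_{v\in\beta}(d_v-1)!\,.
\]
\end{lemma}
\begin{proof}
We use induction on the number of edges. The case $\beta=\emptyset$ is trivial, so let $v\in\beta$.

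Suppose that $v$ has a loop. If $d_v=1$, both sides vanish. If $d_v\ge2$, the routings of $\G$ arise from those of $\G$ without the loop by inserting the loop into one of the $d_v-1$ pairs at $v$. This changes neither $Z_\tau$ nor $p_\G$.

Suppose that $v$ has no loop. If $d_v=1$, replacing the path through $v$ by one edge changes neither side. If $d_v\ge2$, the routings that pair the first entering edge with the $j$th leaving edge correspond to the routings of $\G_j$ in Lemma~\ref{lem:split}. Summing over $j$ and using \eqref{eq:split} completes the induction.
\end{proof}

Theorem~\ref{thm:euler} is obtained by attaching a pendant node to each boundary node.

\begin{proof}
For each $i\in\alpha$ add a node $i'$ and edges $i\to i'\to i$. Call the result $\hat\G$, and take the nodes $i'$ as its boundary. By Lemma~\ref{lem:pendant}, its Kron reduction $N$ satisfies $N^\dagger=M^\dagger+\Pi$, so $N^\dagger_a=M^\dagger_a$. Apply Lemma~\ref{lem:best} to $\hat\G$ with $X=J+\varepsilon Y$. Comparing the terms of order $0$ and $1$ in $\varepsilon$ gives, for a constant $\kappa>0$,
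\begin{align}
\sum_\tau\det(Z_\tau+J)&=\kappa\det(N+J),\label{eq:order0}\\
\sum_\tau\adj(Z_\tau+J)&=\kappa\det(N+J)\,(N^\dagger+J).\label{eq:order1}
\end{align}

Each $i'$ has one entering and one leaving edge, so $Z_\tau=I-P_\tau$ for a permutation matrix $P_\tau$. The left and right kernels of $Z_\tau+J$ both consist of the vectors orthogonal to $\1$ that are constant on the cycles of $P_\tau$. If there are two or more cycles, the determinant is zero, and the adjugate is zero or a multiple of $yy^T$ with $y$ in this kernel. In either case the adjugate is symmetric. If there is one cycle $\sigma$, the determinant is $k$ and the adjugate is $k(C_\sigma^\dagger+J)$.

Take the skew-symmetric part of \eqref{eq:order1} and divide by \eqref{eq:order0}, which is nonzero by \eqref{eq:pinv}. We find that $M^\dagger_a$ is the average of $(C_\sigma^\dagger)_a$ over the routings with one cycle. These routings are the Euler tours of $\hat\G$. Each arises in exactly one way from an Euler tour of $\G$, by inserting every detour $i\to i'\to i$ at one visit of $i$. This proves \eqref{eq:euler}.

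The last statement follows from Lemma~\ref{lem:simulate}. Indeed, approximations close to an irreducible $M$ are irreducible, so they come from strongly connected digraphs, and their pseudoinverses converge by \eqref{eq:pinv}.
\end{proof}

\begin{corollary}\label{cor:spec}
Let $L$ be the Laplacian of a strongly connected integral balanced digraph with $n\ge2$ nodes. Let $\lambda_2,\dots,\lambda_n$ be its nonzero eigenvalues, and let $\mu_2,\dots,\mu_n$ be the eigenvalues of $L^\dagger_s$ on $\1^\perp$. Then:
\begin{enumerate}[label=(\roman*)]
\item $|L^\dagger_{ij}-L^\dagger_{ji}|\le1-2/n$ for all $i,j$;
\item $|\imag{1/\lambda_i}|\le\frac12\cot\frac\pi n$ for all $i\ge2$;
\item for a suitable ordering of the $\mu_i$,
\[
\sum_{i=2}^n\Bigl|\frac1{\lambda_i}-\mu_i\Bigr|^2\le\frac{(n-1)(n-2)}{12}.
\]
\end{enumerate}
The unweighted directed cycle attains all three bounds.
\end{corollary}
\begin{proof}
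By \eqref{eq:cycle}, $[C_\sigma^\dagger]_{ij}-[C_\sigma^\dagger]_{ji}=1-2\delta_\sigma(i,j)/n$ for $i\ne j$. With Theorem~\ref{thm:euler}, this gives (i). Convexity of norms gives $\norm{L^\dagger_a}_2\le\frac12\cot\frac\pi n$ and
\[
\norm{L^\dagger_a}_F^2\le\frac14\sum_{j=1}^{n-1}\cot^2\frac{\pi j}n=\frac{(n-1)(n-2)}{12}.
\]
If $y$ is a unit eigenvector for $\lambda_i$, then $|\imag{1/\lambda_i}|=|y^*L^\dagger_ay|$, which proves (ii).

For (iii), put the restriction of $L^\dagger$ to $\1^\perp$ in Schur form $\Lambda+T$, with $\Lambda=\mathrm{diag}(1/\lambda_i)$ and $T$ strictly upper triangular. Then
\[
\norm{L^\dagger_a}_F^2=\sum_i\imag{1/\lambda_i}^2+\tfrac12\norm T_F^2 .
\]
The $\mu_i$ are the eigenvalues of $\real{\Lambda}+(T+T^*)/2$. By the Hoffman-Wielandt inequality, $\sum_i(\real{1/\lambda_i}-\mu_i)^2\le\frac12\norm T_F^2$ for a suitable ordering. Hence the sum in (iii) is at most $\norm{L^\dagger_a}_F^2$. The equalities for the cycle follow from \eqref{eq:cycle} and the eigenvalues listed there.
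\end{proof}

\begin{remark}
For normal $L$, the analysis of \cite{FA21} uses the identity $\mu_i=\real{1/\lambda_i}$. Item (iii) is a substitute for non-normal integral digraphs. Its total error is less than $n/\sqrt{12}$, while the eigenvalues of $L^\dagger$ can have order $n^2$.

Bounded weights cannot replace integrality. The cycle with forward weights $1+1/n$ and backward weights $1$ has an eigenvalue asymptotic to $(4\pi^2-2\pi\mathrm i)/n^2$. For it, $\imag{1/\lambda}$ has order $n^2$.
\end{remark}

For arbitrary nonnegative weights, the Laplacian eigenvalues are known to lie in the sector $|\arg\lambda|\le\pi/2-\pi/n$ \cite{AgaevChebotarev}. Item (ii) excludes in addition two discs tangent to the real axis at the origin. At scale $1/n$ there is asymptotically no further restriction.

\begin{proposition}\label{prop:region}
Let $S_n$ be the set of numbers $1/(n\lambda)$, where $\lambda$ is a nonzero Laplacian eigenvalue of a strongly connected unweighted balanced digraph with at most $n$ nodes. A complex number $z$ is the limit of a sequence $z_n\in S_n$ if and only if $\real z\ge0$ and $|\imag z|\le1/(2\pi)$.
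\end{proposition}
\begin{proof}
Necessity follows from $\real\lambda>0$, Corollary~\ref{cor:spec}(ii), and $\cot x\le1/x$ on $(0,\pi/2]$.

For sufficiency, fix integers $h\ge3$ and $q\ge1$, and a number $\theta\in(0,1]$. Let $\mathcal T$ be the undirected tree formed by a path of $q$ edges that starts at a root $0$, with leaves attached to its other end until there are $b=\lfloor\theta n/h\rfloor$ nodes. Root a copy of $\mathcal T$ at each node of a directed cycle of length $h$.

Let $\omega=\mathrm e^{2\pi\mathrm i/h}$. On vectors equal to $\omega^ly$ on the $l$th copy, the Laplacian acts on $y$ as $L_{\mathcal T}+(1-\omega)e_0e_0^T$. The inverse of this matrix has entries $(1-\omega)^{-1}+\gamma_{xy}$, where $\gamma_{xy}$ is the number of edges shared by the paths from the root to $x$ and to $y$. For distinct leaves $\gamma_{xy}=q$. The inverse is thus $g\1\1^T$, with $g=q+(1-\omega)^{-1}$, plus a matrix of norm $O(\sqrt b)$.

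The matrix $g\1\1^T$ is normal. By the Bauer-Fike theorem \cite{HornJohnson} and continuity of eigenvalues, the inverse has an eigenvalue $gb+O(\sqrt b)$. Therefore
\[
\frac{\theta g}{h}=\theta\Bigl(\frac{q+1/2}{h}+\frac{\mathrm i}{2h}\cot\frac\pi h\Bigr)
\]
is a limit of the required kind. These numbers and their conjugates are dense in the half-strip, and the set of limits is closed.
\end{proof}

On an undirected graph, a random walk takes the same expected time to go around three nodes in either direction \cite{CTW}. This identity characterizes reversibility, see \cite{DoyleSteiner}. On unweighted balanced digraphs it survives up to the number of edges.

\begin{corollary}
Let $H_{ij}$ be the expected hitting times of the simple random walk on a strongly connected unweighted balanced digraph with $m$ directed edges. For distinct nodes $i,j,l$,
\[
H_{ij}+H_{jl}+H_{li}-H_{il}-H_{lj}-H_{ji}=m(1-2P),
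\]
where $P$ is the probability that $i,j,l$ occur in this cyclic order in the $\sigma$ of Theorem~\ref{thm:euler}. In particular, the left side lies in $[-m,m]$.
\end{corollary}
\begin{proof}
Let $d$ be the vector of out-degrees. The vector $(H_{ij})_i$ is mapped by $L$ to $d-me_j$, so $H_{ij}=(e_i-e_j)^TL^\dagger(d-me_j)$. The left side is therefore $-2m$ times the sum of the entries $(i,j)$, $(j,l)$, $(l,i)$ of $L^\dagger_a$. By \eqref{eq:cycle} and \eqref{eq:euler} with $M=L$, it equals
\[
-m\Bigl(3-\frac2n\E\bigl[\delta_\sigma(i,j)+\delta_\sigma(j,l)+\delta_\sigma(l,i)\bigr]\Bigr).
\]
The sum of the three distances is $n$ if $i,j,l$ occur in this order, and $2n$ otherwise.
\end{proof}

\section{ELECTRICAL NETWORKS AND HALL RESISTANCE}
Integral balanced digraphs have a direct physical meaning. Measure conductances in units of $e^2/h$. In the ideal direct-current model, an integer quantum Hall element with $\nu$ edge channels has admittance matrix $\nu C_\sigma$, where $\sigma$ is a cyclic order of its contacts \cite{Buttiker}. A resistor is an undirected edge. Any circuit of such elements and resistors is thus an integral balanced digraph, and its admittance at a set of terminals is a Kron reduction.

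With two terminals, every positive rational resistance can be obtained from Hall elements, a fact used in resistance metrology \cite{Ortolano}. With more terminals this freedom ends. Let
\[
R_{ij,uv}=(e_u-e_v)^TL^\dagger(e_i-e_j)
\]
be the voltage between $u$ and $v$ due to a unit current from $i$ to $j$. The case $(u,v)=(i,j)$ is the effective resistance of \cite{FA21}. The nonreciprocal part $\frac12(R_{ij,uv}-R_{uv,ij})$ is the Hall resistance.

\begin{corollary}
Consider finite connected circuits of resistors and ideal integer quantum Hall elements, planar or not.
\begin{enumerate}[label=(\roman*)]
\item An irreducible $M\in\LL_3$, labeled so that $t\ge0$, is the three-terminal admittance of such a circuit if and only if \eqref{eq:law} holds. Two Hall elements and six resistors always suffice.
\item Every Hall resistance of such a circuit has modulus at most $1$, that is, at most $h/e^2$.
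\end{enumerate}
\end{corollary}
\begin{proof}
Item (i) is Theorem~\ref{thm:three} together with the construction in its proof. For (ii), \eqref{eq:cycle} shows that $C_\sigma^\dagger(e_i-e_j)$ is a $0/1$ vector plus a constant. So $|R_{ij,uv}|\le1$ for a directed cycle, and its Hall resistances have modulus at most $1$. In general the Hall resistance equals $(e_u-e_v)^TL^\dagger_a(e_i-e_j)$, and Theorem~\ref{thm:euler} applies.
\end{proof}

Inequality \eqref{eq:law} thus plays, for arbitrary circuits, the role that the semicircle law \cite{DykhneRuzin} plays for two-dimensional media. It gives the least backscattering compatible with a Hall conductance between two consecutive integers.

\section{CONCLUSIONS AND FUTURE WORK}
Kron reduction does not erase the unit of weight of a balanced digraph. We have determined the resulting constraints exactly for three boundary nodes, and for any number of boundary nodes when the nonzero reduced weights are large. The same splitting argument shows that the pseudoinverse of a strongly connected unweighted balanced digraph is never less symmetric than that of a directed cycle.

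For $k\ge4$ and small weights, we have in general only necessary conditions. Proposition~\ref{prop:path} gives one such condition for each differentiable rank-one concave function, and we do not know whether together they characterize the limits of Kron reductions. We also do not know whether every realizable matrix has a realization whose number of interior nodes is bounded in terms of $k$ alone, or whether the factor $\sqrt{\ln k}$ in \eqref{eq:robust} is needed.

\end{document}
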